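# A short analysis of the triple-parameter modified SSOR method for singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of the theorems of Li and Zhang on the triple-parameter modified SSOR (TMSSOR) method for singular saddle point problems. When the (1,1) block is positive real, one determinant identity leads to necessary and sufficient conditions for semi-convergence. When this block is also symmetric and the constraint block is nonzero, evaluating a quadratic at 1 gives the smallest pseudo-spectral radius over all admissible parameters. The local optimum of Li and Zhang follows, with one sign corrected in their equation for the relaxation parameter, except in explicitly listed cases where their formulas give no valid parameters.

**Keywords** Singular saddle point problems · TMSSOR method · Semi-convergence · Optimal parameters

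**Mathematics Subject Classification** 15A09 · 65F10

## 1 Introduction

This paper concerns the consistent singular saddle point system

$$
\mathcal A z=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix}=c. \tag{1.1}
$$

Throughout, $A\in\mathbb R^{m\times m}$ is positive real, meaning that $v^TAv>0$ for all real $v\ne0$, and $B\in\mathbb R^{m\times n}$ has rank $r<n\le m$. We write $\mathcal N(\cdot)$ for the null space and $\rho(\cdot)$ for the spectral radius.

For symmetric positive definite $A$ and $B$ of full column rank, Bai et al. [2] introduced the generalized SOR (GSOR) method and found its optimal parameters. Zheng et al. [12] treated the rank-deficient case. Saberi Najafi and Edalatpanah [10] introduced the TMSSOR method, and Li and Zhang [7] applied it to (1.1). They proved semi-convergence under three conditions on the parameters [7, Theorems 3.2 and 3.3]. For symmetric $A$ they optimized the parameters subject to a constraint [7, Theorem 4.1], leaving the unconstrained problem open. Their proofs use an eigenvector analysis, a quoted root criterion, a quoted index criterion from [11], and a minimization by partial derivatives in two auxiliary variables.

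The closest later work known to us is that of Hadjidimos. He optimized a second-order iteration for (1.1) by the Manteuffel algorithm [4], and showed that several optimal SOR-type methods are equivalent [5]. Hadjidimos and Tzoumas [6] studied the equivalence of three-parameter methods in the symmetric case. We have not seen the full texts of [4–6], and we claim no priority for the unconstrained optimum.

Our purpose is to simplify the proofs. We write the iteration matrix as a product of three block triangular matrices and read off its characteristic polynomial. This settles the eigenvalues and the index together, and the optimization then needs only the triangle inequality. No convergence theorem for another method is used.

The individual ideas have earlier sources.

- Merging adjacent half-steps is the classical reason why SSOR reduces to SOR for two-block orderings [8]. Chen and Wu [3, Sect. 2.3] regroup Uzawa steps in a similar way.
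- Splitting off $\mathcal N(B)$ is a variant of the reduction in [12].
- The ellipse in Lemma 3.1 is classical for second-order iterations; see [9].
- Bounding the roots of a characteristic polynomial through its value at 1 is the method of Arjevani et al. [1] for stationary optimization algorithms.

What we need from each of these is proved below.

Section 2 factors the iteration matrix. Section 3 treats semi-convergence, Sect. 4 determines the optimal parameters, and Sect. 5 concludes.

## 2 The TMSSOR method and its factorization

Fix a symmetric positive definite $Q\in\mathbb R^{n\times n}$ and real numbers $\alpha,\beta,\omega$. The method [7, 10] uses the splitting $\mathcal A=D-L-U$, where

$$
D=\begin{pmatrix}\beta A&0\\0&Q\end{pmatrix},\quad
L=\begin{pmatrix}0&0\\B^T&\alpha Q\end{pmatrix},\quad
U=\begin{pmatrix}(\beta-1)A&-B\\0&(1-\alpha)Q\end{pmatrix}.
$$

One step consists of the two sweeps

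$$
\begin{aligned}
(D-\omega L)z^{(i+1/2)}&=[(1-\omega)D+\omega U]z^{(i)}+\omega c,\\
(D-\omega U)z^{(i+1)}&=[(1-\omega)D+\omega L]z^{(i+1/2)}+\omega c.
\end{aligned}\tag{2.1}
$$

Put

$$
\gamma=\beta+\omega-\beta\omega,\qquad \delta=(1-\alpha\omega)(1-\omega+\alpha\omega).
$$

The sweeps are well defined exactly when $\beta\gamma\delta\neq0$. In that case let $T$ be the iteration matrix, and set

$$
d=\frac{\omega(2-\omega)}{\gamma},\qquad
\tau=\frac{\omega(2-\omega)}{\delta},\qquad
g=1-d=\Big(1-\frac\omega\beta\Big)\Big(1-\frac\omega\gamma\Big). \tag{2.2}
$$

Consider the matrices

$$
X(s)=\begin{pmatrix}sI&(s-1)A^{-1}B\\0&I\end{pmatrix},\qquad
Y(t)=\begin{pmatrix}I&0\\tQ^{-1}B^T&I\end{pmatrix}.
$$

They satisfy

$$
X(s)X(s')=X(ss'),\qquad Y(t)Y(t')=Y(t+t'). \tag{2.3}
$$

For $c=0$, a step $(x,y)\mapsto(x',y')\mapsto(x'',y'')$ of (2.1) reads, one block row at a time,

$$
\begin{aligned}
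x'&=\Big(1-\frac\omega\beta\Big)x-\frac\omega\beta A^{-1}By,&
y'&=y+\frac{\omega}{1-\alpha\omega}Q^{-1}B^Tx',\\
y''&=y'+\frac{\omega}{1-\omega+\alpha\omega}Q^{-1}B^Tx',\qquad&
x''&=\Big(1-\frac\omega\gamma\Big)x'-\frac\omega\gamma A^{-1}By''.
\end{aligned}
$$

The two coefficients of $Q^{-1}B^Tx'$ add up to $\tau$. Therefore

$$
T=X(1-\omega/\gamma)\,Y(\tau)\,X(1-\omega/\beta). \tag{2.4}
$$

If $\omega\in\{0,2\}$, then $g=1$ and $\tau=0$, so $T=I$ and the iteration does nothing. We call $(\alpha,\beta,\omega)$ *admissible* if $\beta\gamma\delta\ne0$ and $\omega\ne0,2$. For such a triple, $d\tau\neq0$.

## 3 Semi-convergence of the TMSSOR method

The method is *semi-convergent* if its iterates tend to a solution of (1.1) for every starting vector. The *pseudo-spectral radius* $\nu(T)$ is the largest modulus of an eigenvalue of $T$ other than 1. Write $J=Q^{-1}B^TA^{-1}B$ and

$$
p_\mu(\lambda)=(\lambda-1)(\lambda-g)+d\tau\mu\lambda=\lambda^2-(1+g-d\tau\mu)\lambda+g. \tag{3.1}
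$$

**Theorem 3.1** *Let $A$ be positive real, $Q$ symmetric positive definite, $B$ of rank $r<n$, and the parameters admissible. Then $J$ has exactly $r$ nonzero eigenvalues $\mu_1,\dots,\mu_r$, counted with multiplicity. The matrix $T$ is similar to $T_0\oplus I_{n-r}$, where*

$$
\det(\lambda I-T_0)=(\lambda-g)^{m-r}\prod_{j=1}^r p_{\mu_j}(\lambda). \tag{3.2}
$$

*Moreover, $I-T_0$ is nonsingular, so that $\nu(T)=\rho(T_0)$.*

*Proof* Choose a $Q$-orthonormal basis of $\mathbb R^n$ whose last $n-r$ vectors span $\mathcal N(B)$, and let $P$ have these vectors as columns. Then $Q^{-1}=PP^T$ and $BP=(C,\,0)$, where $C\in\mathbb R^{m\times r}$ has full column rank. The substitution $y=P\tilde y$ replaces $A^{-1}B$ by $(A^{-1}C,\,0)$ and $Q^{-1}B^T$ by $(C,\,0)^T$. Thus $J$, $X(s)$ and $Y(t)$ become

$$
S\oplus0,\qquad X_0(s)\oplus I_{n-r},\qquad Y_0(t)\oplus I_{n-r}.
$$

Here $S=C^TA^{-1}C$, and $X_0,Y_0$ are defined like $X,Y$ with $(C,I_r)$ in place of $(B,Q)$. Hence $T$ becomes $T_0\oplus I_{n-r}$, where $T_0$ is the product (2.4) formed with $X_0$ and $Y_0$.

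For real $v\ne0$, the vector $w=A^{-1}Cv$ is nonzero and $v^TSv=w^TAw>0$. So $S$ is nonsingular, and its $r$ eigenvalues are the nonzero eigenvalues of $J$.

A cyclic permutation of factors does not change the characteristic polynomial of a product. Using (2.2), (2.3) and $\det Y_0(\tau)=1$, we get

$$
\begin{aligned}
\det(\lambda I-T_0)&=\det\big(\lambda I-Y_0(\tau)X_0(g)\big)=\det\big(\lambda Y_0(-\tau)-X_0(g)\big)\\
&=\det\begin{pmatrix}(\lambda-g)I_m&dA^{-1}C\\-\lambda\tau C^T&(\lambda-1)I_r\end{pmatrix}\\
&=(\lambda-g)^{m-r}\det\big((\lambda-1)(\lambda-g)I_r+d\tau\lambda S\big).
\end{aligned}
$$

The last step is the Schur complement formula for $\lambda\ne g$, and it extends to $\lambda=g$ by continuity. This proves (3.2). At $\lambda=1$ the value is $d^m\tau^r\det S\ne0$. □

**Remark 3.1** Since $S$ is positive real, every $\mu_j$ has positive real part. If $A$ is symmetric, then so is $S$, and every $\mu_j$ is positive. Also, $p_0$ has the roots $1$ and $g$, so Theorem 3.1 contains the eigenvalue relation of [7, Theorem 3.1].

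The following lemma locates the roots of $p_\mu$.

**Lemma 3.1** *Let $-1<g<1$ and $f\in\mathbb C$. The roots of $\lambda^2-f\lambda+g$ both lie in the open unit disc if and only if*

$$
\Big(\frac{\operatorname{Re}f}{1+g}\Big)^2+\Big(\frac{\operatorname{Im}f}{1-g}\Big)^2<1. \tag{3.3}
$$

*Proof* The product of the roots is real, so we can write them as $\xi e^{\mathrm i\theta}$ and $\eta e^{-\mathrm i\theta}$, with $\xi,\eta$ real, $\xi\ge|\eta|$ and $\xi\eta=g$. The left side of (3.3) equals

$$
\Big(\frac{\xi+\eta}{1+g}\Big)^2\cos^2\theta+\Big(\frac{\xi-\eta}{1-g}\Big)^2\sin^2\theta.
$$

We have $\eta^2\le|g|<1$ and $(1\pm g)-(\xi\pm\eta)=(1-\xi)(1\mp\eta)$. So both fractions lie in $[0,1)$ if $\xi<1$, and both are at least 1 if $\xi\ge1$. □

In the next theorem the conditions carry the labels they have in [7].

**Theorem 3.2** *Under the assumptions of Theorem 3.1, $\nu(T)<1$ if and only if the following two conditions hold.*

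*(C1) If $\omega\in(0,1)\cup(2,\infty)$, then $\beta>\frac{\omega^2}{2(\omega-1)}$. If $\omega\in(-\infty,0)\cup(1,2)$, then $\beta<\frac{\omega^2}{2(\omega-1)}$.*

*(C3) Every nonzero eigenvalue $\mu=\mu_{Re}+\mathrm i\mu_{Im}$ of $J$ satisfies*

$$
\frac{\omega(2-\omega)}{\omega^2-2\omega\beta+2\beta}\,\mu_{Re}^2+\frac{\omega^2-2\omega\beta+2\beta}{\omega(2-\omega)}\,\mu_{Im}^2<\frac{2(1-\alpha\omega)(1-\omega+\alpha\omega)}{\omega(2-\omega)}\,\mu_{Re}.
$$

*Proof* Since $m>r$, Theorem 3.1 shows that $\nu(T)<1$ exactly when $|g|<1$ and the roots of every $p_{\mu_j}$ lie in the open unit disc.

From $2-d=(\omega^2-2\omega\beta+2\beta)/\gamma$ we obtain, for $\omega\ne1$,

$$
1-g^2=d(2-d)=\frac{2\omega(1-\omega)(2-\omega)}{\gamma^2}\Big(\beta-\frac{\omega^2}{2(\omega-1)}\Big).
$$

For $\omega=1$ we have $g=0$, and (C1) imposes nothing. Thus (C1) says that $|g|<1$, that is, $0<d<2$.

Assume this. For $p_\mu$ we have $f=2-d-d\tau\mu$, and (3.3) becomes

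$$
\Big(1-\frac{d\tau}{2-d}\,\mu_{Re}\Big)^2+\tau^2\mu_{Im}^2<1.
$$

Expanding and multiplying by $(2-d)/(d\tau^2)>0$ gives the equivalent inequality

$$
\frac d{2-d}\,\mu_{Re}^2+\frac{2-d}d\,\mu_{Im}^2<\frac2\tau\,\mu_{Re}, \tag{3.4}
$$

which is (C3). □

**Remark 3.2** Li and Zhang also assume (C2), namely $\omega(2-\omega)\delta>0$, or equivalently $\tau>0$. Theorem 3.2 shows that this assumption can be dropped. If $B\ne0$, it follows from (C1) and (3.4), because $\mu_{Re}>0$.

**Theorem 3.3** *Under the assumptions of Theorem 3.1, $I-T$ has index one, that is, $\operatorname{rank}(I-T)^2=\operatorname{rank}(I-T)$. The method is semi-convergent if and only if (C1) and (C3) hold.*

*Proof* The matrix $I-T$ is similar to $(I-T_0)\oplus0$ with $I-T_0$ nonsingular. This gives the first claim.

A solution $z^*$ of (1.1) is fixed by both sweeps, so $z^{(i)}-z^*=T^i(z^{(0)}-z^*)$. If $\rho(T_0)<1$, the coordinates used in Theorem 3.1 show that this error tends to a vector in $\{0\}\times\mathcal N(B)\subseteq\mathcal N(\mathcal A)$. Hence $z^{(i)}$ tends to a solution. Otherwise $T$ has an eigenvalue $\lambda\neq1$ with $|\lambda|\ge1$, and $T^i$ has no limit. Now apply Theorem 3.2. □

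## 4 Optimal iteration parameters

In this section $A$ is symmetric positive definite and $B\ne0$. By Remark 3.1 the nonzero eigenvalues of $J$ are positive. Let $\mu_{\min}$ and $\mu_{\max}$ be the least and the greatest of them, and put

$$
\mu_*=\sqrt{\mu_{\min}\mu_{\max}},\qquad
\nu_*=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\qquad
d_*=1-\nu_*^2=\frac{4\mu_*}{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2}.
$$

Then $0\le\nu_*<1$ and

$$
(1-\nu_*)^2=\frac{d_*}{\mu_*}\,\mu_{\min},\qquad(1+\nu_*)^2=\frac{d_*}{\mu_*}\,\mu_{\max}. \tag{4.1}
$$

**Theorem 4.1** *Let $A$ and $Q$ be symmetric positive definite and $0<\operatorname{rank}B<n$. Every admissible triple satisfies $\nu(T)\ge\nu_*$, with equality if and only if*

$$
d=d_*,\qquad\tau=1/\mu_*. \tag{4.2}
$$

*Proof* Suppose that $\nu(T)\le\nu_*$, and let $\mu$ be a nonzero eigenvalue of $J$. By Theorem 3.1, the roots $\lambda_1,\lambda_2$ of $p_\mu$ lie in the disc $|\lambda|\le\nu_*$. Since $d\tau\mu=p_\mu(1)=(1-\lambda_1)(1-\lambda_2)$, the triangle inequality gives

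$$
(1-\nu_*)^2\le|d\tau|\,\mu\le(1+\nu_*)^2.
$$

By (4.1), the left inequality at $\mu_{\min}$ and the right one at $\mu_{\max}$ force $|d\tau|=d_*/\mu_*$. So the left inequality is an equality at $\mu_{\min}$.

The only point of the disc within distance $1-\nu_*$ of 1 is $\nu_*$. Hence $p_{\mu_{\min}}(\lambda)=(\lambda-\nu_*)^2$, and $\nu(T)=\nu_*$. Setting $\lambda=0$ and $\lambda=1$ gives $g=\nu_*^2$ and $d\tau=d_*/\mu_*$, which is (4.2).

Conversely, assume (4.2). Then $g=\nu_*^2$, and (4.1) gives $|1+g-d\tau\mu|\le2\nu_*$ for all $\mu\in[\mu_{\min},\mu_{\max}]$. So each $p_{\mu_j}$ has nonpositive discriminant, and both its roots have modulus $\sqrt g=\nu_*$. Since $0\le g\le\nu_*$, Theorem 3.1 gives $\nu(T)=\nu_*$. □

It remains to express (4.2) in the original parameters. Since $\delta=1-\omega+\alpha(1-\alpha)\omega^2$, the two equations read

$$
d_*(1-\omega)\beta=\omega(2-\omega-d_*), \tag{4.3}
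$$

$$
h_\alpha(\omega):=\big(\mu_*+\alpha(1-\alpha)\big)\omega^2-(1+2\mu_*)\omega+1=0. \tag{4.4}
$$

Any real root $\omega\notin\{1,\,2,\,2-d_*\}$ of $h_\alpha$, with $\beta$ taken from (4.3), gives an admissible triple. Indeed, $\omega\ne0$ because $h_\alpha(0)=1$. It follows that $\beta\ne0$, that $\gamma=\omega(2-\omega)/d_*\ne0$, and that $\delta=\mu_*\omega(2-\omega)\ne0$.

For $\alpha\in(0,1)$ with $\alpha\neq\frac12$, the leading coefficient of $h_\alpha$ is positive and $h_\alpha(2)=-(1-2\alpha)^2<0$. So $h_\alpha$ has a root $\omega>2$. **Thus $\nu_*$ is always attained, and it is the minimum of $\nu(T)$ over all admissible triples.**

Li and Zhang optimize under the constraint

$$
\alpha=\frac{\omega(2-\omega)}{\beta+\omega-\beta\omega}\in(0,1), \tag{4.5}
$$

that is, $\alpha=d\in(0,1)$. Their result takes the following form.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\mu_{\min}<\mu_{\max}$. The admissible triples that satisfy (4.5) and attain the minimum $\nu_*$ are exactly those with*

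$$
\alpha=\frac{4\mu_*}{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2},\qquad
\beta=\frac{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2\,\omega(2-\omega)-4\omega\mu_*}{4\mu_*(1-\omega)},
$$

*where $\omega\notin\{1,\,2,\,2-d_*\}$ is a root of*

$$
\mu_*(a_1+4a_2)\,\omega^2-(1+2\mu_*)\,a_1\omega+a_1=0, \tag{4.6}
$$

*with $a_1=(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^4$ and $a_2=(\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}})^2$. Such a root exists unless $d_*=\frac12$ and $\mu_*\in\{\frac14,\frac1{12}\}$.*

*Proof* By Theorem 4.1, the triples in question are the admissible solutions of (4.3) and (4.4) with $\alpha=d_*\in(0,1)$. The value $\omega=1$ contradicts (4.3). The value $\omega=2$ is inadmissible, and so is $\omega=2-d_*$, which forces $\beta=0$. Every other root is admissible, as shown above. Equation (4.3) gives the formula for $\beta$. Since $d_*(1-d_*)=4\mu_*a_2/a_1$, multiplying (4.4) by $a_1$ gives (4.6).

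If $d_*\ne\frac12$, there is a root $\omega>2$. If $d_*=\frac12$, the roots are $2$ and $2/(1+4\mu_*)$. The latter belongs to $\{1,2,\frac32\}$ exactly when $\mu_*\in\{\frac14,\frac1{12}\}$. □

**Remark 4.1** Corollary 4.1 differs from [7, Theorem 4.1] in two respects, and both changes are necessary.

First, the leading coefficient of (4.6) is stated there as $\mu_*(a_1+4a_2-16\mu_*)$. That polynomial differs from ours by $16\mu_*^2\omega^2$, so the two have no common root. This appears to be a sign misprint: the equation in [7] becomes (4.6) if its $a_2$ is read as $(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2$.

Second, [7] does not exclude $\mu_{\min}=\mu_{\max}$ or the two exceptional pairs $(d_*,\mu_*)$. In the former case (4.2) requires $d=1$, contrary to (4.5). In the latter cases no root is admissible. So in these cases no admissible triple satisfying (4.5) attains $\nu_*$, although other admissible triples do.

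## 5 Conclusion

The factorization (2.4) reduces the analysis of the TMSSOR method to the two numbers $d$ and $\tau$ and the identity (3.2). For positive real $A$, this identity gives the index condition and, with Lemma 3.1, the exact region of semi-convergence. For symmetric positive definite $A$ and $B\neq0$, the values $p_\mu(1)$ determine all optimal admissible parameters. The optimal factor is the GSOR factor of [2, 12], so removing the constraint (4.5) does not improve on the factor stated in [7].
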